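# Sharp Bayesian Regret Bounds for Thompson Sampling in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price-based network revenue management with $K$ price vectors, $M$ resources, $T$ periods and unknown demand. Ferreira, Simchi-Levi and Wang (2018) combined Thompson sampling with a linear program and proved a Bayesian regret bound of order $M\sqrt{KT\log K}$. We sharpen this guarantee for the same algorithm and every prior. When inventory is proportional to $T$, the regret is $O(\sqrt{\kappa T}+\sqrt{T\log(eM)})$, where $\kappa\le K$ is an effective number of prices determined by the prior. For each fixed prior, the first term can be replaced by $o(\sqrt T)$. When inventory is scarce, the regret is bounded independently of the horizon: with normalized inventory $B$ and optimal revenue at most $V$, it is $O\big(\sqrt{KV}+V\sqrt{(K+\log M)/B}+VK\log^*\!M/B\big)$. In contrast, the factor $\sqrt{\log K}$ cannot be removed from the guarantee for the variant that re-solves with updated inventory.

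*Key words:* revenue management, demand learning, Thompson sampling, Bayesian regret, bandits with knapsacks

## 1. Introduction

A retailer who learns demand by changing prices pays for each experiment in both revenue and stock. Ferreira et al. (2018) proposed a simple policy for this situation, called TS-fixed. Each period, it draws a demand model from the posterior, solves the deterministic linear program (LP) for that model, and randomizes over prices according to the solution.

Their main theorem has the right exponent of $T$, but it leaves open how the policy scales otherwise. The bound charges a separate learning cost to every resource and carries a factor $\sqrt{\log K}$. It does not improve with an informative prior. It also becomes vacuous when the stock is smaller than $\sqrt T$. We show that all four features come from the analysis and not from the policy.

### 1.1. Literature Review

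The deterministic LP is due to Gallego and van Ryzin (1997), and Besbes and Zeevi (2012) introduced demand learning into the network model. For the closely related bandits with knapsacks problem, Badanidiyuru et al. (2018) and Agrawal and Devanur (2014) obtain regret $\sqrt{KV}+V\sqrt{K/B}$ up to factors logarithmic in $T$ and $M$. The first of these papers also proves a lower bound without those factors. The Lagrangian method of Immorlica et al. (2019) adds the regret of a learner over arms to that of a learner over resources. This separates $K$ from $M$, but is near-optimal only for large budgets. These guarantees are frequentist and concern other algorithms.

*Thompson sampling.* Without inventory constraints, Bubeck and Liu (2013) proved Bayesian regret $O(\sqrt{KT})$. Russo and Van Roy (2016) introduced the comparison of one-period regret with information gained. Lattimore and Szepesvári (2019) replaced entropy by a square-root potential and obtained $\sqrt{2KT}$. Their potential is our basic tool, and Lemma EC.1 adapts their argument. Bubeck and Sellke (2020) developed first-order bounds for small losses.

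With constraints, O'Donoghue and Lattimore (2021) analyze a different, optimistic Bayesian policy. Posterior sampling with an LP has been extended to time-varying demand (Shimizu et al. 2024) and to combinatorial actions (Husar and Volfovsky 2026). We know of no published improvement of the bound for TS-fixed in its original model.

### 1.2. Overview of Main Contribution

Theorem 1 shows that a single learning term controls revenue and all resources simultaneously. This term has no logarithmic factor and adapts to the prior.

Theorem 2, which takes most of the work, covers every inventory level. Its leading terms remove the multiplicative logarithms from the published guarantees for purpose-built knapsack algorithms, in the Bayesian sense and with no tuning. It has an additional iterated-logarithm term that we do not know to be necessary.

Theorem 3 shows that the re-solving variant does not share the improvement. Section 4 treats structured demand, contexts and general knapsack problems.

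## 2. Discrete Price Thompson Sampling with Limited Inventory

### 2.1. Discrete Price Model

We use the model of Ferreira et al. (2018). There are $N$ products and $M$ resources. A unit of product $i$ uses $a_{ij}\ge0$ units of resource $j$, whose initial stock is $I_j>0$.

In period $t\in[T]$ the retailer chooses $A_t\in[K]\cup\{\infty\}$. Choice $k$ posts the nonnegative price vector $p_k=(p_{ik})_i$, and choice $\infty$ shuts off demand. The retailer then observes the demand $D(t)$, where $D_i(t)\in[0,\bar d_i]$. Given $A_t=k$ and a parameter $\theta$, demand is independent of the past and has a fixed law with means $d_{ik}(\theta)$. The parameter is drawn from a known, arbitrary prior. Let $\mathcal H_t$ denote the choices and demands through period $t$.

Demand is served in full whenever stock permits, and is rationed otherwise. Rationing is *non-wasteful* if demand for a product is refused only when a resource that it uses ends the period empty. Only inequality (2) below needs this property, which also underlies the lost-sales estimate of Ferreira et al.

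### 2.2. Thompson Sampling with Fixed Inventory Constraints

Let $x^*(\theta)$ be an optimal solution, selected by a fixed measurable rule, of

$$
\max_{x\ge0}\ \sum_{k}\sum_i p_{ik}d_{ik}(\theta)x_k
\quad\text{s.t.}\quad
\sum_k\sum_i a_{ij}d_{ik}(\theta)x_k\le \frac{I_j}{T}\ \ (j\in[M]),\qquad \sum_kx_k\le1 .
$$

**Algorithm TS-fixed** (Ferreira et al. 2018). In each period $t$:

1. Draw $\theta(t)$ from the posterior given $\mathcal H_{t-1}$.
2. Compute $x^*(\theta(t))$.
3. Choose $k$ with probability $x^*_k(\theta(t))$, and $\infty$ with the remaining probability.
4. Observe $D(t)$ and update the posterior.

Their second algorithm, TS-update, replaces $I_j/T$ by the remaining stock of resource $j$ divided by $T-t+1$.

## 3. Performance Analysis

### 3.1. Benchmark and Linear Programming Relaxation

Write $x^*=x^*(\theta)$, and let $V=V(\theta)$ be $T$ times the optimal LP value. We bound

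$$
\mathrm{BayesRegret}(T):=\mathrm E[V]-\mathrm E[\mathrm{Rev}(T)],
$$

which is the quantity estimated in the proofs of Ferreira et al. The value $V$ dominates the expected revenue of any known-demand policy whose expected demand for each resource is within its stock. A policy that keeps selling after a stock-out can earn more, and we make no claim about that comparator.

Define

$$
p_{\max}=\max_k\sum_ip_{ik}\bar d_i,\qquad
p^j_{\max}=\max_{k,\ i:a_{ij}>0}\frac{p_{ik}}{a_{ij}},\qquad
\bar a_j=\sum_ia_{ij}\bar d_i,\qquad
\Lambda=\sum_jp^j_{\max}\bar a_j .
$$

We assume $p_{\max}>0$ and $\bar a_j>0$. In this notation, Theorem 1 of Ferreira et al. is

$$
\mathrm{BayesRegret}(T)\le(18p_{\max}+37\Lambda)\sqrt{KT\log K}. \tag{1}
$$

### 3.2. Analysis of TS-fixed and TS-update

Let $\bar V\le Tp_{\max}$ be the essential supremum of $V$, and set

$$
B=\min\Big\{T,\ \min_j\frac{I_j}{\bar a_j}\Big\},\qquad
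\kappa=\Big(\sum_k\sqrt{\mathrm E[x_k^*]}\Big)^2\le K,\qquad
\ell=1+\log M .
$$

Let $\log^*u$ be the number of applications of $\log_2$ needed to bring $u$ to at most $1$.

**Theorem 1.** *For every prior there is a number $\Gamma_T\le\sqrt{2\kappa T}$, defined in (EC.2), such that TS-fixed satisfies*

$$
\mathrm{BayesRegret}(T)\le(p_{\max}+\Lambda)\,\Gamma_T+\tfrac14\Lambda\sqrt T \tag{2}
$$

*under non-wasteful rationing, and*

$$
\mathrm{BayesRegret}(T)\le p_{\max}(\Gamma_T+1)+\frac{\bar V}{B}\Big(\Gamma_T+\sqrt{\ell T/2}\Big) \tag{3}
$$

*under any rationing. If the prior and the ratios $I_j/T$ are fixed, then $\Gamma_T=o(\sqrt T)$ as $T\to\infty$.*

**Theorem 2.** *Let $\lambda=\log^*\min\{M,T/B\}$. There is a universal constant $C$ such that, for every prior and any rationing, TS-fixed satisfies*

$$
\mathrm{BayesRegret}(T)\le4\sqrt{Kp_{\max}\mathrm E[V]}+C\,\bar V\left(\sqrt{\frac{K+\log M}{B}}+\frac{K\lambda}{B}\right). \tag{4}
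$$

**Theorem 3.** *For every sufficiently large $K$ there is an instance with $M=K$, $p_{\max}\le3$, $\Lambda=2$ and $T=\lfloor K\log_2K/8\rfloor$ on which TS-update, with LP ties broken toward the largest remaining stock, has*

$$
\mathrm{BayesRegret}(T)\ge\tfrac1{15}\sqrt{KT\log K}.
$$

*On the same instance, TS-fixed has Bayesian regret at most $8\sqrt{KT}$.*

The proofs are in the E-companion, and we outline them here. Under TS-fixed, the probability $q_k(t)$ of choosing $k$ is a martingale. The expected decrease of $\sum_k\sqrt{q_k(t)}$ bounds the excess consumption rate of every resource at once. A union bound over resources is then needed only for martingale noise, which gives Theorem 1.

With scarce inventory, each term of this potential must be scaled by an affordable rate of using that price, and these rates are unknown. We take them to be the algorithm's own average probabilities over an initial segment of the season. The key step, Lemma EC.6, shows that these averages are affordable. Excess consumption forces a sharp fall in some $q_k$, and each price has only $O(\lambda)$ such falls that matter.

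**Remark 1.** Inequality (2) replaces the right side of (1) by $(p_{\max}+\Lambda)\sqrt{2KT}+\Lambda\sqrt T/4$ or less. Inequality (3) removes the sum over resources, since $\bar V/B\le p_{\max}T/B$. For a fixed prior, either inequality bounds $\limsup_T\mathrm{BayesRegret}(T)/\sqrt T$ with no dependence on the number of prices. The corresponding $o(\sqrt T)$ phenomenon for Bayes-optimal play without constraints is known (Lattimore and Szepesvári 2020, Chapter 35).

**Remark 2.** Consider one product with unit demands, $I$ units of stock and prices at most $1$. Then (4) gives regret $O(\sqrt{KI})$ however long the season is. In general, the last term of (4) can be absorbed if $M$ is bounded, if $T/B$ is bounded, or if $B\ge K\lambda^2$. Note that $\lambda\le5$ whenever $M\le2^{65536}$. We have not optimized $C$, and the proof gives a large value.

**Remark 3.** Theorem 2 of Ferreira et al. bounds the regret of TS-update by $(18p_{\max}+40\Lambda)\sqrt{KT\log K}+p_{\max}M$ for any fixed rule selecting an LP optimum. Theorem 3 shows that its logarithm is necessary at that level of generality. It does not exclude a better bound for a particular selection rule.

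## 4. Extensions and Further Applications

The proofs of Theorems 1 and 2 use the feasibility of $x^*$ but never its optimality. They therefore transfer readily to related models.

### 4.1. Large Price Sets with Structured Demand

The number of price vectors can be exponential in $N$. A low-dimensional demand model reduces the learning term without any change to the algorithm.

**Theorem 4.** *Suppose that the vector in $\mathbb R^K$ of mean revenues lies almost surely in a fixed subspace of dimension at most $\rho$. Suppose the same of the vector of mean consumptions of each resource; the subspaces may differ. Then $\Gamma_T\le\sqrt{\rho T\log(K+1)/2}$.*

If mean demand is affine in prices, we may take $\rho=N(N+3)/2$. With $L\ge2$ price levels per product, this gives $\Gamma_T=O(N^{3/2}\sqrt{T\log L})$, whereas (1) grows like $L^{N/2}$.

### 4.2. Contextual Network Revenue Management

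Suppose contexts are drawn independently from a known law $\pi$ on a finite set $\mathcal X$. The policy TS-contextual of Ferreira et al. uses an LP solution $x^*_{\xi,k}$ indexed by contexts and prices. Regard $(\xi,k)$ as a single action with weight $\pi(\xi)x^*_{\xi,k}$. These weights are feasible, and each action occurs with probability equal to the posterior mean of its weight. Hence Theorems 1 and 2 hold with $K|\mathcal X|$ actions.

### 4.3. Bandits with Knapsacks Problem

Here rewards and consumptions lie in $[0,1]$, and play ends at the first budget violation. The proofs of (3) and (4) count only reward earned before that time. They apply with $p_{\max}=\bar a_j=1$, by continuing the sampling process fictitiously after it stops. With $c=B/T$, inequality (3) gives

$$
\mathrm{BayesRegret}(T)\le1+(1+1/c)\sqrt{2KT}+c^{-1}\sqrt{\ell T/2}.
$$

The corresponding bound in Theorem 5 of Ferreira et al. is $(37Mc^{-1}\log T+20)\sqrt{KT\log K}$.

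Badanidiyuru et al. (2018, Section 6) show that every algorithm has worst-case regret

$$
\Omega\big(\min\{\mathrm{OPT},\ \sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\}\big),
$$

where $\mathrm{OPT}$ is the optimal expected reward. Bound (4), combined with the trivial bound $\bar V$, has exactly this order when $\log M\le K$ and $B\ge K\lambda^2$.

The $\log M$ term is also needed against the LP benchmark. Take one arm with reward $1$, independent Bernoulli$(1/2)$ consumptions, and budgets $T/2$. By the central limit theorem, the lost reward divided by $\sqrt T$ converges in law to the positive part of the maximum of $M$ independent standard normals.

## 5. Conclusion

TS-fixed pays one learning cost for the whole network, benefits from informative priors, and remains effective when stock is small relative to the season. Two questions remain open here: whether the term $K\lambda/B$ can be deleted from (4), and whether a suitable selection rule gives TS-update the same guarantees.

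---

# E-companion: Theoretical Analysis

Write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal H_{t-1}]$ and $\mathrm E_t^k=\mathrm E[\,\cdot\mid\mathcal H_{t-1},A_t=k]$. Put

$$
q_k(t)=\mathrm E_t[x_k^*],\qquad Q(t)=\sum_{s\le t}q(s).
$$

Each $q_k$ is a nonnegative martingale. Given $\mathcal H_{t-1}$, the choice $A_t$ is independent of $\theta$ and equals $k$ with probability $q_k(t)$. We discard prices with $q_k(1)=0$, since they are never used. In one-period sums we omit terms with $q_k(t)=0$, for which $x_k^*=0$ almost surely under the posterior.

An *observable* is a fixed function $G(t)\in[0,1]$ of $(A_t,D(t))$ that vanishes when $A_t=\infty$. Its mean vector $g=g(\theta)$ has entries $g_k=\mathrm E[G(t)\mid\theta,A_t=k]$. For bounded $f=f(\theta)$, the tower property and the independence above give

$$
\mathrm E_t^k[\mathrm E_{t+1}f]=\mathrm E_tf,\qquad
\mathrm E_t^k[G(t)\,\mathrm E_{t+1}f]=\mathrm E_t[fg_k]. \tag{EC.1}
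$$

The first identity also holds for $k=\infty$. We use the observables

$$
R(t)=\frac{p_{A_t}\cdot D(t)}{p_{\max}},\qquad
U_j(t)=\frac{\sum_ia_{ij}D_i(t)}{\bar a_j},\qquad
C_j(t)=\frac{B\bar a_j}{I_j}\,U_j(t).
$$

Let $r$ and $b_j$ be the mean vectors of $R$ and $C_j$, and let $c=B/T\le1$. Then $V=Tp_{\max}\,r\cdot x^*$ and $b_j\cdot x^*\le c$. For $y\ge0$ put $\|y\|=\max_jb_j\cdot y$, which depends on $\theta$.

Finally, define

$$
h_k(t)^2=\mathrm E_t^k\Big[\big(\sqrt{q_k(t+1)}-\sqrt{q_k(t)}\big)^2\Big],\qquad
\delta_k(t)=\sqrt{q_k(t)}-\mathrm E_t\sqrt{q_k(t+1)}\ge0 .
$$

By telescoping, $\mathrm E_m\sum_{t\ge m}\delta_k(t)\le\sqrt{q_k(m)}$. The lemmas cited below are proved in Section EC.5.

## EC.1. Proof of Theorem 1

With $g$ ranging over the mean vectors of $R,U_1,\dots,U_M$, set

$$
\varepsilon_t=\max_g\big|\mathrm E_t[g\cdot x^*]-q(t)\cdot\mathrm E_tg\big|,\qquad
\Gamma_T=\sum_{t=1}^T\mathrm E\,\varepsilon_t. \tag{EC.2}
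$$

**Part I: Learning Bound.** By (EC.1), Cauchy–Schwarz and Lemma EC.1, every observable satisfies

$$
\big|\mathrm E_t[g_kx_k^*]-q_k(t)\mathrm E_tg_k\big|
=\Big|\mathrm E_t^k\big[(G(t)-\tfrac12)(q_k(t+1)-q_k(t))\big]\Big|
\le h_k(t)\sqrt{q_k(t)}
\le\Big(2\delta_k(t)\sqrt{q_k(t)}\Big)^{1/2}.
$$

Here we used $\mathrm E^k_t[(\sqrt{q_k(t+1)}+\sqrt{q_k(t)})^2]\le4q_k(t)$. The right side does not depend on the observable. Since $\mathrm E\sqrt{q_k(t)}\le\sqrt{q_k(1)}$, a second use of Cauchy–Schwarz gives

$$
\sum_{t=m}^T\mathrm E\,\varepsilon_t\le\sum_k\Big(2T\sqrt{q_k(1)}\sum_{t\ge m}\mathrm E\,\delta_k(t)\Big)^{1/2}. \tag{EC.3}
$$

Taking $m=1$ proves $\Gamma_T\le\sqrt{2\kappa T}$.

If the prior and the ratios $I_j/T$ are fixed, the process of choices and demands does not depend on $T$, and each series $\sum_t\mathrm E\,\delta_k(t)$ converges. Divide (EC.3) by $\sqrt T$, let $T\to\infty$, and then let $m\to\infty$. As $\varepsilon_t\le1$, this proves $\Gamma_T=o(\sqrt T)$.

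**Part II: Proof of (2).** If all demand were served, expected revenue would be at least $\mathrm E[V]-p_{\max}\Gamma_T$.

Charge each refused unit of product $i$ to an exhausted resource $j$ that it uses. The price of that unit is at most $p^j_{\max}a_{ij}$. The total unmet demand for an exhausted resource $j$ is $\bar a_j\sum_tU_j(t)-I_j$. Lost revenue is therefore at most

$$
\sum_jp^j_{\max}\bar a_j\Big(\sum_tU_j(t)-I_j/\bar a_j\Big)^+ .
$$

Feasibility of $x^*$ gives $\mathrm E_tU_j(t)\le I_j/(T\bar a_j)+\varepsilon_t$. The sum $\sum_t(U_j(t)-\mathrm E_tU_j(t))$ has mean zero and variance at most $T/4$, so its positive part has mean at most $\sqrt T/4$. Expected lost revenue is thus at most $\Lambda(\Gamma_T+\sqrt T/4)$, which proves (2).

**Part III: Proof of (3).** Define

$$
S_j(n)=\sum_{t\le n}C_j(t),\qquad W=\max_{j}\max_{0\le n\le T}\big(S_j(n)-cn\big).
$$

Let $\tau$ be the first period in which some $S_j$ exceeds $B$, or $T$ if there is none. All demand before $\tau$ is served, so $\mathrm{Rev}(T)\ge p_{\max}(\sum_{t\le\tau}R(t)-1)$.

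If $\tau<T$, then $c(T-\tau)<S_j(\tau)-c\tau\le W$ for some $j$. Hence $(T-\tau)/T\le W/B$ in all cases. Split $V=V\tau/T+V(T-\tau)/T$, and note that $\{t\le\tau\}$ is determined by $\mathcal H_{t-1}$. This yields

$$
\mathrm{BayesRegret}(T)\le p_{\max}+p_{\max}\sum_t\mathrm E\big(\mathrm E_t[r\cdot x^*]-q(t)\cdot\mathrm E_tr\big)^++\frac{\bar V}{B}\,\mathrm E[W]. \tag{EC.4}
$$

The sum is at most $\Gamma_T$. Since $B\bar a_j/I_j\le1$, we also have $\mathrm E_tC_j(t)\le c+\varepsilon_t$. Lemma EC.2(a) with $\eta=\sqrt{8\ell/T}$ then gives $\mathrm E[W]\le\Gamma_T+\sqrt{\ell T/2}$. ∎

## EC.2. Proof of Theorem 2

Put $H=\ell+K+K\lambda$. The trivial bound $\mathrm{BayesRegret}(T)\le\mathrm E[V]$ implies (4) if $\mathrm E[V]\le p_{\max}$. It also implies (4), for $C\ge2$, if $H>B$. So assume $p_{\max}\le\mathrm E[V]$ and $H\le B$. We bound the terms of (EC.4).

**Part I: Revenue Bound.** By Lemma EC.3 and Cauchy–Schwarz, the first two terms total at most

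$$
p_{\max}+p_{\max}\sum_k\sqrt{8T\,\mathrm E[r_kx_k^*]}
\le p_{\max}+\sqrt{8Kp_{\max}\mathrm E[V]}
\le4\sqrt{Kp_{\max}\mathrm E[V]} .
$$

**Part II: Inventory Bound.** Let $m=\lceil H/c\rceil$, so that $m\le T$ and $H\le cm\le2H$. Set $y=Q(m)/m$. This vector is positive and determined by $\mathcal H_{m-1}$. Lemma EC.6, with its constant $C_0$, and Lemma EC.4 give

$$
\mathrm E\|y\|\le2C_0c,\qquad \sum_k\mathrm E\sqrt{q_k(m)/y_k}\le K. \tag{EC.5}
$$

Given $\theta$ and $\mathcal H_{t-1}$, the mean of $C_j(t)$ is $b_j\cdot q(t)$. Lemma EC.2(b), applied in the filtration enlarged by $\theta$ with $\eta=1$, therefore gives

$$
\mathrm E\max_jS_j(m)\le2\,\mathrm E\|Q(m)\|+\ell\le9C_0H. \tag{EC.6}
$$

For $t>m$ define

$$
\mu_j(t)=\mathrm E_tC_j(t),\qquad e_t=\max_j(\mu_j(t)-c)^+,\qquad \Delta_t=\sum_k\frac{\delta_k(t)}{\sqrt{y_k}} .
$$

Telescoping and (EC.5) give $\mathrm E\sum_{t>m}\Delta_t\le K$.

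Fix $t>m$, and abbreviate $q_k=q_k(t)$, $q_k'=q_k(t+1)$, $h_k=h_k(t)$ and $\bar b_{jk}=\mathrm E_tb_{jk}$. Feasibility of $x^*$, (EC.1), and the inequality $q-q'\le2\sqrt q(\sqrt q-\sqrt{q'})$ give

$$
\begin{aligned}
\mu_j(t)-c&\le\sum_k\mathrm E_t^k\big[C_j(t)(q_k-q_k')\big]
\le2\sum_kh_k\sqrt{q_k\bar b_{jk}}\\
&\le2\Big(\sum_kh_k^2\sqrt{q_k/y_k}\Big)^{1/2}\Big(\sum_k\sqrt{q_ky_k}\;\bar b_{jk}\Big)^{1/2}\\
&\le2\sqrt{\Delta_t\big(\mu_j(t)+\mathrm E_t\|y\|\big)} .
\end{aligned}
$$

The last step uses Lemma EC.1 and $\sqrt{q_ky_k}\le(q_k+y_k)/2$. It follows that $e_t^2\le4\Delta_t(e_t+c+\mathrm E_t\|y\|)$, and hence

$$
e_t\le4\Delta_t+2\sqrt{\Delta_t(c+\mathrm E_t\|y\|)} .
$$

Summing over $t$ and using Cauchy–Schwarz with (EC.5), we obtain

$$
\mathrm E\sum_{t>m}e_t\le4K+2\sqrt{(1+2C_0)KB}. \tag{EC.7}
$$

Take $\eta=\sqrt{\ell/B}\le1$. Since $(1+\eta)\mu_j(t)-c\le\eta c+2e_t$,

$$
W\le\max_jS_j(m)+\max_{j}\max_{m\le n\le T}\sum_{m<t\le n}\big(C_j(t)-(1+\eta)\mu_j(t)\big)+\eta B+2\sum_{t>m}e_t .
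$$

By (EC.6), (EC.7) and Lemma EC.2(b),

$$
\mathrm E[W]\le9C_0H+2\sqrt{\ell B}+8K+4\sqrt{(1+2C_0)KB}.
$$

As $K+\ell\le B$ and $K+\ell\le2(K+\log M)$, this is at most $C\big(\sqrt{(K+\log M)B}+K\lambda\big)$ for a universal $C$. Substitution in (EC.4) proves (4). ∎

## EC.3. Proof of Theorem 3

There are products $0,1,\dots,K$, each with $\bar d_i=1$. Product $0$ uses no resource and always costs $1$. Product $k\ge1$ uses one unit of resource $k$, and $I_k=T$. Vector $p_k$ charges $1/K$ for product $k$ and $2/K$ for the other products in $[K]$. Thus $p_{\max}\le3$ and $\Lambda=2$.

The coordinates of $\theta\in\{0,1\}^K$ are independent and uniform. Under $p_k$, one unit each of products $0$ and $k$ is demanded with probability $\theta_k/2$. Otherwise nothing is demanded. No demand is ever refused, so (2) gives the claim for TS-fixed.

The resource constraints of TS-update are always slack, so any $k$ with $\theta_k(t)=1$ is LP-optimal. Among these, the selection rule takes the first with the largest remaining stock. If there is none, it shuts off demand. Conditional on any $\theta$, the regret is nonnegative.

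Fix $\theta\ne0$ with at least $K/2$ zero coordinates. Such parameters have prior probability at least $1/2-2^{-K}$. At most $K/4$ prices are ever offered more than $\frac12\log_2K$ times. So in every period, at least $K/4$ prices have made no sale and have been offered $n\le\frac12\log_2K$ times. For each of them, the posterior probability of $\theta_k=1$ is

$$
\frac{2^{-n}}{1+2^{-n}}\ge\frac1{2\sqrt K}.
$$

The posterior is a product measure. With conditional probability at least $1-e^{-\sqrt K/8}$, one of these prices has $\theta_k(t)=1$, and the algorithm then offers a price that has never made a sale.

Offers of never-sold prices produce at most $K$ sales in total. Expected sales are therefore at most $K+Te^{-\sqrt K/8}$, against $T/2$ for the benchmark. Each sale earns $1+1/K$. For large $K$,

$$
\mathrm{BayesRegret}(T)\ge\big(\tfrac12-2^{-K}\big)\big(\tfrac T2-K-Te^{-\sqrt K/8}\big)\ge\tfrac T5\ge\tfrac1{15}\sqrt{KT\log K}.\qquad∎
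$$

## EC.4. Proof of Theorem 4

We use the rank argument of Russo and Van Roy (2016). Given $\theta$, draw $A^*\in[K]\cup\{\infty\}$ according to $x^*$, independently of everything else. For a mean vector $g$ in (EC.2), form the matrix

$$
X_{kl}=\sqrt{q_k(t)q_l(t)}\,\big(\mathrm E_t[g_k\mid A^*=l]-\mathrm E_tg_k\big),\qquad k,l\in[K].
$$

Its trace is $\mathrm E_t[g\cdot x^*]-q(t)\cdot\mathrm E_tg$, and its rank is at most $\rho$.

Let $J_t$ be the mutual information between $A^*$ and $(A_t,D(t))$ under the conditional law given $\mathcal H_{t-1}$. Pinsker's inequality gives $\|X\|_F^2\le J_t/2$. Since $(\operatorname{tr}X)^2\le\rho\|X\|_F^2$ and $J_t$ does not depend on $g$, we have $\varepsilon_t^2\le\rho J_t/2$. The chain rule gives $\sum_t\mathrm EJ_t\le\log(K+1)$, and Cauchy–Schwarz completes the proof. ∎

## EC.5. Lemmas

We use Ville's inequality throughout: a nonnegative supermartingale started at $z$ ever reaches $u>0$ with probability at most $z/u$.

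### EC.5.1. Martingale Estimates

**Lemma EC.1.** *Let $f(\theta)\ge0$ be bounded, and put $f_t=\mathrm E_tf$. Then*

$$
q_k(t)\,\mathrm E_t^k\Big[\big(\sqrt{f_{t+1}}-\sqrt{f_t}\big)^2\Big]\le2\sqrt{f_t}\,\big(\sqrt{f_t}-\mathrm E_t\sqrt{f_{t+1}}\big).
$$

*In particular, $\sqrt{q_k(t)}\,h_k(t)^2\le2\delta_k(t)$.*

*Proof.* Since $\mathrm E_tf_{t+1}=f_t$, the right side equals $\mathrm E_t[(\sqrt{f_{t+1}}-\sqrt{f_t})^2]$. The left side is the contribution of $\{A_t=k\}$ to this expectation. For the last claim take $f=x_k^*$. ∎

**Lemma EC.2.** *Let $X_j(t)\in[0,1]$, $j\in[M]$, be adapted to a filtration, with one-step conditional means $\mu_j(t)$. For each of the following sums, the expected maximum over $j$ and $n\ge0$ is at most $\ell/\eta$:*

- *(a) $\sum_{t\le n}(X_j(t)-\mu_j(t)-\eta/8)$, for $\eta>0$;*
- *(b) $\sum_{t\le n}(X_j(t)-(1+\eta)\mu_j(t))$, for $0<\eta\le1$;*
- *(c) $\sum_{t\le n}(\mu_j(t)/2-X_j(t))$, for $\eta=1$.*

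*Proof.* In each case the exponential of $\eta$ times the sum is a supermartingale. For (a) this is Hoeffding's lemma. For (b) and (c), use $\mathrm Ee^{sX}\le\exp((e^s-1)\mathrm EX)$ together with $e^\eta-1\le\eta+\eta^2$ and $1-e^{-1}\ge1/2$. By Ville's inequality and a union bound, the maximum exceeds $(\log M+u)/\eta$ with probability at most $e^{-u}$. Integrate over $u\ge0$. ∎

**Lemma EC.3.** *For every $k$,*

$$
\sum_{t\le T}\mathrm E\big(\mathrm E_t[r_kx_k^*]-q_k(t)\mathrm E_tr_k\big)^+\le\sqrt{8T\,\mathrm E[r_kx_k^*]} .
$$

*Proof.* Put $w_t=\mathrm E_t[r_kx_k^*]$. Fix $t$, write $q=q_k(t)$ and $\bar r=\mathrm E_tr_k$, and suppose $w_t>q\bar r$. By (EC.1) and Cauchy–Schwarz,

$$
\mathrm E_t^k[R(t)w_{t+1}]=\mathrm E_t[r_k^2x_k^*]\ge w_t^2/q .
$$

Using $R(t)\le1$ and the triangle inequality in $L^2$, we get

$$
\begin{aligned}
\Big(q\,\mathrm E_t^k\big[(\sqrt{w_{t+1}}-\sqrt{w_t})^2\big]\Big)^{1/2}
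&\ge\sqrt{q\,\mathrm E_t^k[R(t)w_{t+1}]}-\sqrt{q\bar rw_t}\\
&\ge w_t-\sqrt{q\bar rw_t}\ \ge\ \frac{w_t-q\bar r}2 .
\end{aligned}
$$

Lemma EC.1 now gives

$$
\big((w_t-q\bar r)^+\big)^2\le8\sqrt{w_t}\,\big(\sqrt{w_t}-\mathrm E_t\sqrt{w_{t+1}}\big),
$$

which also holds when $w_t\le q\bar r$. We have $\sum_t\mathrm E\sqrt{w_t}\le T\sqrt{w_1}$, and the expected decrements sum to at most $\sqrt{w_1}$. Cauchy–Schwarz yields the bound $\sqrt{8Tw_1}$. ∎

**Lemma EC.4.** *For all $k$ and $m\ge1$, $\ \mathrm E\sqrt{m\,q_k(m)/Q_k(m)}\le1$.*

*Proof.* Zero is absorbing for $q_k$, so on $\{q_k(m)>0\}$ all earlier values are positive. The inequality between harmonic and arithmetic means gives

$$
\frac{m\,q_k(m)}{Q_k(m)}\le\frac1m\sum_{s\le m}\frac{q_k(m)}{q_k(s)}\mathbf 1\{q_k(s)>0\}.
$$

Each summand has mean at most $1$ by the martingale property. Apply Jensen's inequality. ∎

### EC.5.2. Consumption over an Initial Segment

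**Lemma EC.5.** *Let $Z$ be an observable whose mean vector satisfies $z\cdot x^*\le\gamma$ almost surely. Then $\mathrm E\sum_{t\le n}Z(t)\le16\gamma n+37K$.*

*Proof.* Given $\theta$, generate in advance an i.i.d. sequence of demands for each price, to be used at its successive offers. Let $Y_k(s)$ be the sum of the first $s$ resulting values of $Z$ for price $k$. Define

$$
\beta_k(0)=0,\qquad \beta_k(s)=(Y_k(s)-2)^+/s .
$$

We first prove two estimates conditional on $\theta$. Both are trivial if $z_k=0$, so assume $z_k>0$.

For $u\ge e$, the process $u^{Y_k(s)}e^{-(u-1)z_ks}$ is a supermartingale. It is at least $u^2$ whenever $\beta_k(s)\ge uz_k$. Ville's inequality and integration over $u$ give

$$
\mathrm E\big[\sup_s\beta_k(s)\mid\theta\big]\le(e+e^{-1})z_k\le4z_k. \tag{EC.8}
$$

Next, $\beta_k(s)<z_k/4$ implies $Y_k(s)\le2+z_ks/4$. Since $\mathrm E[e^{-Y_k(s)}\mid\theta]\le e^{-z_ks/2}$, this event has probability at most $e^{2-z_ks/4}$. Thus

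$$
\sum_{s\ge0}z_k\,\mathrm P\big(\beta_k(s)<z_k/4\mid\theta\big)\le e^2(z_k+4)\le37. \tag{EC.9}
$$

Let $n_k(t)$ count the offers of $k$ before period $t$. The value $\beta_k(n_k(t))$ is determined by $\mathcal H_{t-1}$, so (EC.8) gives

$$
\mathrm E\sum_k\mathbf 1\{A_t=k\}\beta_k(n_k(t))=\mathrm E\sum_kx_k^*\beta_k(n_k(t))\le4\gamma .
$$

Now sum the inequality $z_k\le4\beta_k(s)+z_k\mathbf 1\{\beta_k(s)<z_k/4\}$ over the offers made in the first $n$ periods, with $s=n_k(t)$. Each pair $(k,s)$ occurs at most once. Taking expectations and using (EC.9) proves the lemma. ∎

**Lemma EC.6.** *With $C_0=2^{17}$, every $n\le T$ satisfies*

$$
\mathrm E\|Q(n)\|\le C_0\,(cn+\ell+K+K\lambda).
$$

*Proof.* Define

$$
\alpha_0=0,\qquad L_i=8\cdot2^{\alpha_i/4},\qquad \alpha_{i+1}=\alpha_i+L_i,\qquad n_i=n2^{-\alpha_i}.
$$

All $\alpha_i$ and $L_i$ are multiples of $8$, and $\alpha_i\ge8i$. Since $\alpha_{i+1}/4\ge2^{\alpha_i/4}$, the number $2^{\alpha_i/4}$ is at least a tower of $i$ twos. Writing $M'=\min\{M,1/c\}$, we therefore have $n_\lambda\le n/M'$.

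For $0\le i<\lambda$, *window* $i$ consists of the integers in $(n_{i+1},n_i]$. It splits into $L_i$ *blocks* of the form $(s,2s]$. If $m$ is the first integer in a block, all its integers lie in $[m,2m)$. Hence $\sum1/t\le1$ over each block.

*Step 1: periods before the windows.* The observable $Z=\max_jC_j$ satisfies $z\cdot x^*\le\min\{Mc,1\}=cM'$, and $\|y\|\le z\cdot y$ for $y\ge0$. Lemma EC.5 gives

$$
\mathrm E\|Q(\lfloor n_\lambda\rfloor)\|\le16cn+37K. \tag{EC.10}
$$

In the remaining steps, sums over $t$ run over the windows.

*Step 2: reduction to active prices.* For $t$ in window $i$, call $k$ *active* at $t$ if

$$
q_k(t)>\frac{Q_k(t)}{2^{i+2}n_i}.
$$

This event is determined by $\mathcal H_{t-1}$. Window $i$ has at most $n_i$ periods, so inactive periods contribute at most $\sum_i2^{-i-2}Q_k(n)\le Q_k(n)/2$ to $Q_k(n)$. Let $Q^{\rm a}_k$ be the contribution of the active periods. Then, coordinatewise,

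$$
Q(n)\le2Q(\lfloor n_\lambda\rfloor)+2Q^{\rm a}. \tag{EC.11}
$$

Lemma EC.2(c), in the filtration enlarged by $\theta$, gives

$$
\mathrm E\|Q^{\rm a}\|\le2\,\mathrm E\max_j\sum_tC_j(t)\mathbf 1\{A_t\text{ is active at }t\}+2\ell. \tag{EC.12}
$$

*Step 3: consumption without a sharp fall.* For $t$ in window $i$, set

$$
\gamma_t=\frac{t}{2^{i+3}L_i^2n_i}\le\frac14 .
$$

Say that $k$ *falls* at $t$ if $A_t=k$ and $q_k(t+1)\le\gamma_tq_k(t)$. By (EC.1) and feasibility,

$$
\mathrm E_t\big[C_j(t)\mathbf 1\{\text{no fall at }t\}\big]
\le\sum_kq_k(t)\,\mathrm E_t^k\Big[C_j(t)\frac{q_k(t+1)}{\gamma_tq_k(t)}\Big]
=\frac{\mathrm E_t[b_j\cdot x^*]}{\gamma_t}\le\frac c{\gamma_t}.
$$

Moreover,

$$
\sum_t\frac1{\gamma_t}\le\sum_i2^{i+3}L_i^3n_i=2^{12}n\sum_i2^{\,i-\alpha_i/4}\le2^{13}n .
$$

Lemma EC.2(b), in the filtration $(\mathcal H_t)$ with $\eta=1$, yields

$$
\mathrm E\max_j\sum_tC_j(t)\mathbf 1\{\text{no fall at }t\}\le2^{14}cn+\ell. \tag{EC.13}
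$$

*Step 4: counting falls.* Fix a price $k$ and a window $i$. We show that the expected number of periods in this window at which $k$ is active and falls is at most $14$. Call a fall at $t$ *regular* if $t\,q_k(t)\le L_i^2Q_k(t)$, and *irregular* otherwise.

After a regular fall at $t$, we have $q_k(t+1)\le Q_k(t)/(2^{i+3}n_i)$. Because $Q_k$ is nondecreasing, $k$ can be active again in this window only if $q_k$ exceeds twice this bound. By Ville's inequality, that has conditional probability at most $1/2$ given $\mathcal H_t$. The expected number of regular falls at active periods is therefore at most $2$.

For irregular falls, consider a block with first integer $m$. An irregular fall at $t$ in this block requires

$$
q_k(t)>v:=\frac{L_i^2Q_k(m)}{2m},
$$

and $v$ is determined by $\mathcal H_{m-1}$. At a fall, $(\sqrt{q_k(t+1)}-\sqrt{q_k(t)})^2\ge q_k(t)/4$. On $\{q_k(t)>v\}$, Markov's inequality and Lemma EC.1 thus give

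$$
\mathrm P(k\text{ falls at }t\mid\mathcal H_{t-1})\le4h_k(t)^2\le8\delta_k(t)/\sqrt v .
$$

By telescoping and Lemma EC.4, the expected number of irregular falls in the block is at most

$$
8\,\mathrm E\sqrt{q_k(m)/v}\le8\sqrt2/L_i .
$$

The window has $L_i$ blocks, so these contribute less than $12$ in total. This proves the claim.

*Step 5: conclusion.* A period with a fall contributes at most $1$ to each sum in (EC.12). There are $K$ prices and $\lambda$ windows. Combining (EC.10)–(EC.13) with Step 4 gives

$$
\mathrm E\|Q(n)\|\le2(16cn+37K)+4\big(2^{14}cn+\ell+14K\lambda\big)+4\ell\le2^{17}(cn+\ell+K+K\lambda).\qquad∎
$$
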